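\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\DeclareMathOperator{\E}{E}
\let\Pr\relax\DeclareMathOperator{\Pr}{P}
\newcommand{\pconv}{\xrightarrow{p}}
\newcommand{\dconv}{\xrightarrow{d}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{A short proof of the uniform asymptotics in a quantile-based nonadditive fixed effects model}
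\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Liu2024} estimates a coefficient function of an unobserved rank by sorting individual time series estimates, and shows that the estimator is uniformly consistent and uniformly asymptotically normal.
I derive both theorems, on the whole interval $(0,1)$, from one counting inequality and Donsker's theorem.
The proof does not need the individuals to be sorted correctly.
It uses no distribution theory for spacings, no limit theorem for sample quantiles, and no functional delta method.
It also weakens the assumptions: if the first step has mean error $O(T^{-\kappa})$, then $n=o(T^{2\kappa/3})$ suffices for normality, in place of $n=o(T^{\kappa/(3+\delta)})$.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a long panel, each individual's coefficients can be estimated from that individual's own time series.
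\citet{Liu2024} uses this fact to study the random coefficient model
\begin{equation}\label{eq:model}
Y_{it}=\bX_{it}^\top\bb(U_i)+V_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T,
\end{equation}
in which the unobserved rank $U_i\sim\mathrm{Unif}(0,1)$ may depend on the regressors in any way.
At a known point $\bx^*$, the counterfactual outcome $\bx^{*\top}\bb(u)$ increases with $u$.
Liu therefore sorts the individuals by their fitted outcomes at $\bx^*$, and estimates $\bb(\tau)$ by the coefficient estimate in position $\lceil n\tau\rceil$.
The main results are that this estimator is uniformly consistent and that its error, scaled by $\sqrt n$, converges to a Gaussian process \citep[Theorems 3 and 4]{Liu2024}.

The original proof has two parts.
The first shows that all $n$ individuals are sorted correctly with probability tending to one, by comparing the largest estimation error with the smallest spacing of the ranks.
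The law of that spacing is computed from an $n$-fold Dirichlet integral.
The second part treats the correctly sorted sample, using Donsker's theorem, Hadamard differentiability of inversion and of composition, the chain rule, and the functional delta method.

This paper makes two contributions.
First, I replace both parts by one inequality.
Let $R_\tau$ be the true rank of the individual whom the estimator selects at $\tau$, and let $F_n$ be the empirical distribution function of the ranks.
Estimation error can reverse two individuals only if their ranks are within some small distance $h$.
Counting the individuals ahead of the selected one then gives
\[
F_n(R_\tau-h)\le\tau\le F_n(R_\tau+h).
\]
Both theorems follow from this in a few lines.
Donsker's theorem, on which the original proof also rests, is the only limit theorem needed.

Second, the shorter proof gives somewhat more.
With the usual $\sqrt T$-consistent first step, normality holds for $T\gg n^3$, where the original requires $T\gg n^{6+2\delta}$.
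The convergence is joint across coefficients and comes with a uniform linear representation.
An example shows that the theorem covers cases in which the probability of a correct ordering stays bounded away from one.

\paragraph{Literature}
The model, the estimator and the limit law are due to \citet{Liu2024}, whose proof is the only earlier one that I know.
The two ideas combined here both have precedents.

The first is that sorting noisy values of an increasing function of latent ranks cannot move anyone far.
\citet[Lemma 2 and Corollary 1]{ChanAiroldi2014} use this idea, under a two-sided Lipschitz condition, to study the consistency of a graphon estimator that sorts nodes by degree.
Their displacement bound is probabilistic and of order $\sqrt{(\log n)/n}$.
The inequality here is deterministic and is precise enough to give a limit distribution.

The second is the classical passage from the empirical process to its inverse; see \citet{Bahadur1966}, \citet{Vervaat1972}, \citet[Chapter 3]{ShorackWellner1986}, and the elementary treatment of \citet{DossGill1992}.
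My observation is that this inversion tolerates the slack $h$.
It can thus be applied directly to the selected individual, and the order statistics of the ranks need never be introduced.

A related literature studies the distribution of a scalar individual parameter through noisy estimates.
\citet{OkuiYanagi2019} prove functional central limit theorems for the empirical distribution of such estimates, \citet{JochmansWeidner2024} derive and correct the bias of the distribution and quantile estimators, and \citet{GalvaoEtAl2026} study quantiles among the observed units.
There the estimation errors of many individuals average out, so $T$ may be much smaller than it is here.
Liu's estimator reports the whole coefficient vector of a single individual, and Section~\ref{sec:example} shows that this matters.

\paragraph{Paper structure and notation}
Section~\ref{sec:model} recalls the model, Section~\ref{sec:est} states the results, Section~\ref{sec:example} gives the example, and Section~\ref{sec:concl} sums up.
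Appendix~\ref{app:main} contains the complete proof of both theorems.
It does not depend on Appendix~\ref{app:add}, which verifies the example.

Vectors are bold, $\norm{\cdot}$ is the Euclidean norm, and a prime denotes a derivative.
The space $\ell^\infty(S)$ of bounded functions on $S$ carries the supremum norm $\norm{\cdot}_\infty$.
Weak convergence in it is written $\rightsquigarrow$, with outer probabilities where needed \citep[Chapter 18]{vanderVaart1998}.
The modulus of continuity of a function $f$ on its domain is
\[
\omega(f,d)=\sup_{\abs{u-v}\le d}\norm{f(u)-f(v)}.
\]
The $\mathrm{Unif}(0,1)$ distribution function is $F$, and $\G$ is a standard Brownian bridge on $[0,1]$.
Limits are taken along a sequence with $n,T\to\infty$.

\section{Model and Identification}\label{sec:model}

In model \eqref{eq:model}, $\bX_{it}$ is a $K$-vector of regressors, $V_{it}$ is an idiosyncratic error, and $\bb=(\beta_1,\dots,\beta_K)^\top$ is an unknown non-random function on $(0,1)$.
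Two assumptions are maintained throughout.%
\footnote{Assumptions \ref{A:rank}--\ref{A:moment} of this paper correspond, in order, to Assumptions 2, 8, 6, 7, 10 and 9 of \citet{Liu2024}. The proofs make no use of the others.}

\begin{assumption}[Rank variable]\label{A:rank}
The ranks $U_1,\dots,U_n\in(0,1)$ are independent and uniformly distributed.
\end{assumption}

\begin{assumption}[Monotonicity]\label{A:mono}
For a known $\bx^*\in\R^K$ and some $L>0$, the function $g(u)=\bx^{*\top}\bb(u)$ is differentiable with $g'\ge L$ on $(0,1)$.
\end{assumption}

These give $\Pr\{g(U_i)\le g(u)\}=u$.
Hence $\bb(\tau)$ is the only vector in the range of $\bb$ whose outcome at $\bx^*$ is the $\tau$-quantile of $g(U_i)$.
This is how \citet[Theorem 1]{Liu2024} identifies $\bb(\tau)$ once the individual coefficients are identified.

\section{Estimation}\label{sec:est}

I first recall the estimator and state the counting inequality, and then turn to consistency and normality.

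\subsection{The estimator}

Liu's estimator is computed as follows.
\begin{enumerate}[label=Step \arabic*:,leftmargin=*,itemsep=0pt]
\item Run least squares on each time series:
$\hat\bb_i=(\sum_t\bX_{it}\bX_{it}^\top)^{-1}\sum_t\bX_{it}Y_{it}$.
\item Form the fitted outcomes $\hat Y_i^*=\bx^{*\top}\hat\bb_i$.
\item Choose a permutation $\hat\sigma$ with $\hat Y^*_{\hat\sigma(1)}\le\dots\le\hat Y^*_{\hat\sigma(n)}$, breaking ties in any way.
\item For $\tau\in(0,1)$, set $\hat\bb(\tau)=\hat\bb_{\hat\sigma(\lceil n\tau\rceil)}$, with components $\hat\beta_k(\tau)$.
\end{enumerate}
Define the largest first-step error, the slack, and the rank of the selected individual by
\begin{equation}\label{eq:defs}
\Delta=\max_{i\le n}\norm{\hat\bb_i-\bb(U_i)},\qquad
h=\frac{2\norm{\bx^*}\Delta}{L}+\frac1n,\qquad
R_\tau=U_{\hat\sigma(\lceil n\tau\rceil)}.
\end{equation}
The term $1/n$ serves only to make an inequality strict.
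For $u\in\R$, let $F_n(u)=n^{-1}\#\{i:U_i\le u\}$.

\begin{lemma}[Counting inequality]\label{lem:count}
Under Assumption~\ref{A:mono}, in every sample and for every $\tau\in(0,1)$,
\[
F_n(R_\tau-h)\le\tau\le F_n(R_\tau+h).
\]
\end{lemma}

The first step enters this lemma, and the theorems below, only through $\Delta$.
Its errors may depend on the ranks and on each other, and any other estimator may replace least squares.

\subsection{Uniform consistency}

\begin{assumption}[First-step consistency]\label{A:first}
$\Delta\pconv0$.
\end{assumption}

\begin{assumption}[Uniform continuity]\label{A:cont}
The function $\bb$ is uniformly continuous on $(0,1)$.
\end{assumption}

\begin{theorem}[Uniform consistency]\label{thm:cons}
Under Assumptions \ref{A:rank}--\ref{A:cont},
\[
\sup_{\tau\in(0,1)}\norm{\hat\bb(\tau)-\bb(\tau)}\pconv0.
\]
\end{theorem}

Theorem 3 of \citet{Liu2024} imposes these four assumptions together with a moment condition and a rate relation between $n$ and $T$.
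Neither addition is needed.

\subsection{Asymptotic normality}

\begin{assumption}[Differentiability]\label{A:diff}
Each $\beta_k$ has a bounded and uniformly continuous derivative on $(0,1)$.
\end{assumption}

\begin{assumption}[First-step moment]\label{A:moment}
There are constants $\kappa>0$, $M<\infty$ and $T_0$ such that $\E\bigl(T^\kappa\norm{\hat\bb_i-\bb(U_i)}\bigr)\le M$ for all $i$ and all $T>T_0$.
\end{assumption}

Liu writes this condition as finiteness of the expectation for all $T>T_0$, and uses it as a bound that is uniform in $T$, to obtain an $O_p(T^{-\kappa})$ rate.
I have made the bound explicit.
Finiteness for each $T$ separately would place no restriction on $\kappa$, and the normality theorem would then be false (Section~\ref{sec:example}).

\begin{theorem}[Uniform asymptotic normality]\label{thm:normal}
Let Assumptions \ref{A:rank}, \ref{A:mono} and \ref{A:diff} hold.
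Suppose that $\sqrt n\,\Delta\pconv0$, which is the case under Assumption~\ref{A:moment} if $n=o(T^{2\kappa/3})$.
Then, for each $k$,
\begin{equation}\label{eq:linear}
\sup_{\tau\in(0,1)}\bigl|\hat\beta_k(\tau)-\beta_k(\tau)+\beta_k'(\tau)\{F_n(\tau)-\tau\}\bigr|=o_p(n^{-1/2}).
\end{equation}
Moreover, jointly in $k=1,\dots,K$,
\begin{equation}\label{eq:limit}
\sqrt n\bigl(\hat\beta_k(\cdot)-\beta_k(\cdot)\bigr)\rightsquigarrow\beta_k'\G
\quad\text{in }\ell^\infty(0,1).
\end{equation}
The limit is centered Gaussian, and the covariance of its $k$th component at $u$ with its $l$th component at $v$ is $\beta_k'(u)\beta_l'(v)(\min\{u,v\}-uv)$.
\end{theorem}

Theorem 4 of \citet{Liu2024} is \eqref{eq:limit} under the rate relation $n=o(T^{\kappa/(3+\delta)})$ for some $\delta>0$.
Since $\kappa/(3+\delta)<2\kappa/3$, it is a special case.
Evaluating \eqref{eq:limit} at one point gives the pointwise result.

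\begin{corollary}[Pointwise asymptotic normality]
Under the conditions of Theorem~\ref{thm:normal}, for each $\tau\in(0,1)$,
\[
\sqrt n\bigl(\hat\beta_k(\tau)-\beta_k(\tau)\bigr)\dconv N\bigl(0,\ \tau(1-\tau)\beta_k'(\tau)^2\bigr).
\]
\end{corollary}

\section{Illustration}\label{sec:example}

A Gaussian design shows the role of the condition on $\Delta$.
Take
\begin{equation}\label{eq:dgp}
\bX_{it}=(1,Z_{it})^\top,\qquad \bb(u)=(u,0)^\top,\qquad \bx^*=(1,1)^\top,\qquad V_{it}\sim N(0,1).
\end{equation}
For odd $t$, let $Z_{it}$ be a fair random sign and let $Z_{i,t+1}=-Z_{it}$.
These signs, the uniform ranks and the errors are all independent.
Assumptions \ref{A:rank}, \ref{A:mono}, \ref{A:cont} and \ref{A:diff} hold, as do Liu's sampling and identification assumptions, and the first-step error has finite moments for every $T\ge2$.

\begin{proposition}\label{prop:example}
In design \eqref{eq:dgp}, with $n$ and $T$ even:
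\begin{enumerate}[label=\textup{(\roman*)},itemsep=0pt]
\item The convergence \eqref{eq:limit} holds if and only if $\sqrt n\,\Delta\pconv0$.
\item If $T=n$, then Assumption~\ref{A:first} holds but \eqref{eq:limit} fails.
\item If $T=n^2$, then \eqref{eq:limit} holds, although for every $n$ the estimated ordering is wrong with probability at least $0.3$.
\end{enumerate}
\end{proposition}

By (i), the condition on $\Delta$ is exact in this design.
Part (ii) shows why Assumption~\ref{A:moment} must be uniform in $T$: otherwise one could take $\kappa=5$ and $\delta=1$, and $T=n$ would satisfy the original rate relation.
Part (iii) is a case that an argument through correct ordering cannot reach.

\section{Conclusion}\label{sec:concl}

The large-sample theory of Liu's estimator requires only that the individual selected at $\tau$ have about the right rank.
A count locates that rank relative to the empirical distribution function, and Donsker's theorem then gives uniform consistency and the Gaussian limit.
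The limit holds as soon as the largest first-step error is $o_p(n^{-1/2})$, whether or not the ordering is recovered.

\appendix
\numberwithin{equation}{section}

\section{Main Proofs}\label{app:main}

Let $\G_n=\sqrt n(F_n-F)$, a function on all of $\R$.
Under Assumption~\ref{A:rank}, Donsker's theorem \citep[Theorem 19.3]{vanderVaart1998} states that $\G_n\rightsquigarrow\G\circ F$ in $\ell^\infty(\R)$.
It has the standard consequences%
\footnote{Both $\norm{\cdot}_\infty$ and $\omega(\cdot,d)$, for fixed $d>0$, are continuous on $\ell^\infty(\R)$.
The first claim follows by continuous mapping.
For the second, $\Pr(d_n>d)\to0$ and the portmanteau lemma give
$\limsup\Pr\{\omega(\G_n,d_n)\ge\epsilon\}\le\Pr\{\omega(\G\circ F,d)\ge\epsilon\}$.
The right side tends to zero as $d\downarrow0$, because $\G\circ F$ has uniformly continuous paths.}
\begin{equation}\label{eq:donsker}
\norm{\G_n}_\infty=O_p(1),\qquad
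\omega(\G_n,d_n)\pconv0\ \text{ for any random } d_n\ge0 \text{ with } d_n\pconv0.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Each $\hat Y_i^*$ is within $\norm{\bx^*}\Delta$ of $g(U_i)$.
So if $U_j-U_i\ge h$, then
\[
\hat Y_j^*-\hat Y_i^*\ge Lh-2\norm{\bx^*}\Delta>0,
\]
and $i$ is sorted before $j$.
The individual in position $m=\lceil n\tau\rceil$ has rank $R_\tau$.
Hence everyone with rank at most $R_\tau-h$ is in the first $m-1$ positions, and everyone in the first $m$ positions has rank at most $R_\tau+h$.
Therefore
\[
nF_n(R_\tau-h)\le m-1<n\tau\le m\le nF_n(R_\tau+h).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
Since $0<R_\tau<1$, we have $F(R_\tau-h)\ge R_\tau-h$ and $F(R_\tau+h)\le R_\tau+h$, even when $R_\tau\pm h$ falls outside $[0,1]$.
Substituting $F_n=F+n^{-1/2}\G_n$ in Lemma~\ref{lem:count} thus gives, for all $\tau\in(0,1)$,
\begin{equation}\label{eq:bracket}
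-\G_n(R_\tau+h)-\sqrt n\,h\ \le\ \sqrt n\,(R_\tau-\tau)\ \le\ -\G_n(R_\tau-h)+\sqrt n\,h.
\end{equation}
In particular,
\begin{equation}\label{eq:D}
D:=\sup_{\tau\in(0,1)}\abs{R_\tau-\tau}\le h+n^{-1/2}\norm{\G_n}_\infty.
\end{equation}
These two bounds use only Assumption~\ref{A:mono}.
Now $D\pconv0$ by Assumption~\ref{A:first} and \eqref{eq:donsker}.
Since $\norm{\hat\bb(\tau)-\bb(R_\tau)}\le\Delta$ and $\bb$ is uniformly continuous,
\[
\sup_{\tau\in(0,1)}\norm{\hat\bb(\tau)-\bb(\tau)}\le\Delta+\omega(\bb,D)\pconv0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
Under Assumption~\ref{A:moment}, bounding the maximum by the sum gives $\E(\sqrt n\,\Delta)\le Mn^{3/2}T^{-\kappa}$, which tends to zero if $n=o(T^{2\kappa/3})$.
So assume $\sqrt n\,\Delta\pconv0$.
Then $\sqrt n\,h\pconv0$, and $D=O_p(n^{-1/2})$ by \eqref{eq:D}.

Both points $R_\tau\pm h$ lie within $D+h$ of $\tau$.
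By \eqref{eq:bracket} and \eqref{eq:donsker},
\begin{equation}\label{eq:rank}
\sup_{\tau\in(0,1)}\bigl|\sqrt n\,(R_\tau-\tau)+\G_n(\tau)\bigr|\le\sqrt n\,h+\omega(\G_n,D+h)=o_p(1).
\end{equation}
By $\abs{\hat\beta_k(\tau)-\beta_k(R_\tau)}\le\Delta$, the mean value theorem, and uniform continuity of $\beta_k'$,
\begin{equation}\label{eq:mvt}
\sup_{\tau\in(0,1)}\bigl|\hat\beta_k(\tau)-\beta_k(\tau)-\beta_k'(\tau)(R_\tau-\tau)\bigr|\le\Delta+D\,\omega(\beta_k',D)=o_p(n^{-1/2}).
\end{equation}
As $\beta_k'$ is bounded, \eqref{eq:rank} and \eqref{eq:mvt} give $\sqrt n(\hat\beta_k-\beta_k)=-\beta_k'\G_n+o_p(1)$ uniformly on $(0,1)$, which is \eqref{eq:linear}.
The linear map $f\mapsto(\beta_1'f,\dots,\beta_K'f)$ from $\ell^\infty(0,1)$ to $\ell^\infty(0,1)^K$ is bounded, and $-\G$ has the same law as $\G$.
Donsker's theorem, continuous mapping and Slutsky's lemma therefore give \eqref{eq:limit}.
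The covariance formula follows from $\E[\G(u)\G(v)]=\min\{u,v\}-uv$.
\end{proof}

\section{Additional proofs}\label{app:add}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
For even $T$ we have $\sum_t\bX_{it}\bX_{it}^\top=TI_2$.
The errors $\be_i=(e_{i1},e_{i2})^\top=\hat\bb_i-\bb(U_i)$ are therefore iid $N(\mathbf 0,I_2/T)$ and independent of the ranks.
In particular, $\E\Delta^6\le n\E\norm{\be_1}^6=48n/T^3$.

(i) Sufficiency is Theorem~\ref{thm:normal}.
Conversely, $\beta_2\equiv0$ and every individual is selected at some $\tau$, so \eqref{eq:limit} for $k=2$ says that $\sqrt n\max_i\abs{e_{i2}}\pconv0$.
Since $\max_i\abs{e_{i1}}$ has the same law as $\max_i\abs{e_{i2}}$, it follows that $\sqrt n\,\Delta\pconv0$.

(ii) Here $\E\Delta^6\le48/n^2\to0$.
But $\sqrt n\,\Delta\ge\abs{\sqrt n\,e_{12}}$ and $\sqrt n\,e_{12}\sim N(0,1)$, so \eqref{eq:limit} fails by (i).

(iii) Here $\E(\sqrt n\,\Delta)^6\le48/n^2\to0$, so \eqref{eq:limit} holds.
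Let $S$ be the gap between the two smallest ranks, so that $\E S=1/(n+1)$.
Given the ranks, the difference between the fitted outcomes of these two individuals is $N(S,4/n^2)$.
They are thus reversed with probability $\E\Phi(-nS/2)$, where $\Phi$ is the standard normal distribution function.
The function $s\mapsto\Phi(-s)$ is convex and decreasing on $[0,\infty)$, so by Jensen's inequality this probability is at least $\Phi(-1/2)>0.3$.
\end{proof}

\end{document}
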